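\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\PROOF}{\noindent\textit{Proof: }}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{Loose Lipschitz Estimates Make NSM Regression \\ Sublinear-Time in Any Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear Set Membership (NSM) models are Lipschitz continuous and carry guaranteed bounds, but evaluating their formula requires a pass over all $N$ samples. Known shortcuts either scale exponentially with the input dimension or give up continuity. We show that loosening the Lipschitz estimate by any factor $c>1$ removes this obstacle. If every sample receives its own randomly loosened estimate, the resulting model can be evaluated \emph{exactly} by \emph{approximate} nearest neighbor search, in any metric space. The number of searches is optimal up to logarithms, and a converse reduction holds. For the $\ell_p$ norms with $1\le p\le2$, this gives sublinear query time with almost linear memory. For the Euclidean norm, a second construction uses polynomial memory and answers queries in time polynomial in the dimension and in the logarithms of $N$ and of the aspect ratio of the data. It also evaluates a continuously differentiable Kirszbraun extension of vector-valued data, with a Lipschitz constant within the factor $c$ of the best one.
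\end{abstract}

\section{Introduction}

The Nonlinear Set Membership (NSM) method \cite{milanese}, also called Lipschitz interpolation or kinky inference \cite{calliess}, encloses an unknown Lipschitz function between the tightest ceiling and floor that the data allow, and predicts their midpoint. Predictive controllers built on it \cite{canale,manzano} use two of its properties. The enclosure is guaranteed, and the model is itself Lipschitz, so that errors can be propagated along a trajectory. Accurate models require many samples \cite{huang}, and each evaluation of the defining formula reads all of them.

Maddalena and Jones \cite{mj} proved that the NSM regressor tends to the nearest neighbor regressor as its Lipschitz estimate grows. They also drew attention to the cost of evaluating it, and proposed to borrow data structures from approximate nearest neighbor (ANN) search, in particular that of \cite{hpk}. A related method for doubling metrics is given in \cite{gkk}. Both scale exponentially with the dimension. High-dimensional ANN structures \cite{him,alrw,christiani} avoid this cost, but a second problem remains. The output jumps whenever the search switches between two approximate minimizers, so the function that is actually computed is not even continuous.

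Fast methods that do produce a Lipschitz interpolant are known in fixed dimension \cite{fk,fefferman}. In high dimension, the algorithm of \cite{zaichyk} for vector-valued Lipschitz extension reads the whole dataset at each query. The sublinear-time terminal embeddings of \cite{cn} control the distances from a query to the data, but not those between two queries. We are thus led to ask: \textit{can a model that keeps the guaranteed bounds and the Lipschitz continuity of NSM be evaluated in sublinear time, with no exponential dependence on the dimension?}

Contributions: We prove that it can, as soon as the Lipschitz estimate may be loosened by a factor $c>1$. Theorem~\ref{th.reduction} reduces exact evaluation of such a model to ANN search in an arbitrary metric space. Theorem~\ref{th.euclid} brings the query time down to polylogarithmic in Euclidean space and covers vector-valued labels. To our knowledge, these are the first structures of polynomial size that evaluate a Lipschitz interpolant with a nearly optimal constant in sublinear time in high dimension. We then show that the case $c=1$ is hard under a standard complexity hypothesis, that the looseness needed for sublinear NSM equals the approximation factor needed for sublinear ANN search, and that our reduction makes an optimal number of searches.

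\section{Preliminaries}

\textit{Notation}: We write $[N]=\{1,\dots,N\}$ with $N\ge2$. Inputs lie in a metric space $(X,\dist)$, and $d$ is the dimension when $X=\mathbb R^d$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced operator norm, and $\nabla$ for a gradient or a Jacobian. $C$ is an absolute constant that may change between occurrences, and $\poly$ is a polynomial of absolute degree. Arithmetic operations, square roots, and rounding to an integer or to a power of two have unit cost.
\bigbreak

\noindent\textit{The dataset:} We are given $D=\{x_n,y_n\}_{n\in[N]}$ with distinct $x_n\in X$. Labels are real unless stated otherwise. An estimate $L>0$ is \emph{consistent} if $|y_n-y_{n'}|\le L\dist(x_n,x_{n'})$ for all $n,n'$. When a query $x$ is fixed, we write $r_n=\dist(x,x_n)$.
\bigbreak

\noindent\textit{The NSM model:} For a consistent $L$, the ceiling and the floor are
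\begin{equation}
\overline f_L(x)=\min_{n}\,(y_n+Lr_n),\qquad \underline f_L(x)=\max_{n}\,(y_n-Lr_n),
\end{equation}
and the regressor $f_{\rm NSM}$ is their midpoint. Every $L$-Lipschitz function that fits the data lies between them.

\begin{definition}
For $c\ge1$, a \emph{$c$-NSM pair} consists of two $cL$-Lipschitz functions $\overline g,\underline g:X\to\mathbb R$ such that
\begin{equation}
\label{eq.sandwich}
\underline f_{cL}\le\underline g\le\underline f_L\le\overline f_L\le\overline g\le\overline f_{cL}.
\end{equation}
\end{definition}

The midpoint of such a pair interpolates the data and is $cL$-Lipschitz. Its distance to any $L$-Lipschitz ground-truth is at most $(\overline g-\underline g)/2$, which nowhere exceeds the usual NSM error bound for the estimate $cL$.
\bigbreak

\noindent\textit{Nearest neighbor search:} An \emph{$a$-ANN} of $x$ in a finite set is an element whose distance to $x$ is at most $a\ge1$ times the smallest one.

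\begin{assumption}
\label{assu.ann}
For any $n\le N$ points of $X$, a random structure can be built in time $Pn^{1+u}$ that, given $x$, returns one of the points in time $Tn^{\rho}$. For each fixed $x$, the answer is an $a$-ANN with probability at least $1/2$. Here $u\ge0$, $0\le\rho\le1$ and $P,T\ge1$, and a distance can be computed in time $T$.
\end{assumption}

For the $\ell_p$ norm with $1\le p\le2$, we combine the near neighbor structures of \cite{christiani} (see also \cite{alrw}) with the reduction from nearest to near neighbor search in \cite{him}. For any $a>a_0>1$ and $\lambda\in[-1,1]$, the assumption then holds with $P,T=\poly(d)N^{o(1)}$ and
\begin{equation}
\label{eq.tradeoff}
\rho=\frac{a_0^p(1+\lambda)^2}{(a_0^p+\lambda)^2},\qquad u=\frac{a_0^p(1-\lambda)^2}{(a_0^p+\lambda)^2}.
\end{equation}

\section{Theoretical results}

\subsection{Main findings}

Our first model gives tight estimates to a few samples and progressively looser ones to the others.

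\begin{definition}
\label{def.model}
Fix $c>1$ and an integer $J\ge2$, and put $b=c^{1/(J-1)}$ and $L_j=b^{j-1}L$. Let $S_J=[N]$. For $j=J,\dots,2$, form $S_{j-1}$ by keeping each element of $S_j$ independently with probability $N^{-1/J}$. With $j(n)=\min\{j:n\in S_j\}$, define
\begin{equation}
\label{eq.model}
\overline g(x)=\min_n\,(y_n+L_{j(n)}r_n),\qquad \underline g(x)=\max_n\,(y_n-L_{j(n)}r_n).
\end{equation}
\end{definition}

For $j\ge2$, we will need the set of samples that beat all of $S_{j-1}$ at the slope $L_{j-1}$,
\begin{equation}
\mathcal K_j=\Big\{n\in S_j:\ y_n+L_{j-1}r_n<\min_{n'\in S_{j-1}}(y_{n'}+L_{j-1}r_{n'})\Big\},
\end{equation}
where an empty minimum is $+\infty$.

\begin{proposition}
\label{prop.conflict}
The functions \eqref{eq.model} always form a $c$-NSM pair. For fixed $x$ and $L$ and any integer $K\ge1$, we have $\Pr(|\mathcal K_j|\ge K)\le\exp(-KN^{-1/J})$.
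\end{proposition}

\PROOF
The first claim holds because all slopes lie in $[L,cL]$. For the second, condition on $S_j$ and sort it by $y_n+L_{j-1}r_n$. If $|\mathcal K_j|\ge K$, none of the first $K$ elements was kept in $S_{j-1}$. This has probability $(1-N^{-1/J})^K$. \QEDB
\bigbreak

The gap between consecutive slopes will absorb the error of the approximate searches, so that their false alarms can be charged to the small sets $\mathcal K_j$.

\begin{theorem}
\label{th.reduction}
Let Assumption~\ref{assu.ann} hold, let $J\ge2$, $c>a^{J-1}$ and $\delta\in(0,1/2)$, and put $\ell=\log(N/\delta)$. In time $O(PN^{1+u}\ell^2)$ one can draw the sets $S_j$ and build a structure, independent of $L$, with the following property. For each $x\in X$ and each consistent $L$, with probability at least $1-\delta$, it returns the exact values of the $c$-NSM pair \eqref{eq.model} in time
\begin{equation}
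\label{eq.time}
O\big(T\,N^{\rho+(1-\rho)/J}\,\ell^3\big).
\end{equation}
The hidden constants depend only on $a$, $c$ and $J$.
\end{theorem}

\PROOF
We treat $\overline g$, since $\underline g$ is obtained by negating the labels. Note that $b>a$.

\textit{Structure}: For each $j\ge2$, sort $S_j$ by label and build a balanced binary tree on the sorted list. At each node, store the extreme labels $y^-\le y^+$ and $O(\ell)$ independent ANN structures for the samples below it. A call to a node returns the closest of their answers. The nodes of one depth are disjoint, which gives the preprocessing bound.

Fix $x$ and $L$. There are at most $2JN$ nodes, and $\mathbb E|S_1|=N^{1/J}$. By Proposition~\ref{prop.conflict}, a Chernoff bound and a union bound, the following holds with probability at least $1-\delta/2$: every node returns an $a$-ANN of $x$, and $S_1,\mathcal K_2,\dots,\mathcal K_J$ each have at most $K=O(N^{1/J}\ell)$ elements. We work on this event.

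\textit{Query}: We compute in turn
\[
U_j=\min_{i\le j}\ \min_{n\in S_i}\,(y_n+L_ir_n),\qquad j=1,\dots,J,
\]
the last of which is $\overline g(x)$. The value $U_1$ is found by scanning $S_1$. Let $j\ge2$ with $S_j\ne\emptyset$, and let $z$ be the index returned by the root. If $r_z=0$, then $\overline g(x)=y_z$ and we stop. Otherwise put $H=\min(U_{j-1},\,y_z+L_jr_z)$, and call $n\in S_j$ \emph{improving} if $y_n+L_jr_n<H$. To obtain $U_j$ it suffices to find all improving indices.

An improving $n$ satisfies $H-y_n>L_jr_n\ge L_jr_z/a$. By consistency and $L\le L_j/b$, it also satisfies
\[
H-y_n\le L_jr_z+L(r_z+r_n)\le2L_jr_z+(H-y_n)/b.
\]
Therefore
\begin{equation}
\label{eq.window}
H-y_n\in I:=\Big[\frac{L_jr_z}{a},\ \frac{2b\,L_jr_z}{b-1}\Big].
\end{equation}
We traverse the tree from the root. At a node whose call returns $w$, we discard the subtree if
\begin{equation}
\label{eq.prune}
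[H-y^+,H-y^-]\cap I=\emptyset\qquad\text{or}\qquad y^-+L_jr_w/a\ge H.
\end{equation}
Otherwise we \emph{open} the node, that is, we visit its children, or test its sample if it is a leaf. A node containing an improving $n$ is never discarded, by \eqref{eq.window} and because $y^-+L_jr_w/a\le y_n+L_jr_n<H$. Hence $U_j$ is computed exactly.

\textit{Cost}: Let $t_i=(b/a)^i\min I$ for $i=0,\dots,h$, where $h$ is the first index with $t_h>\max I$. It depends only on $a$ and $b$. These points cut the real line into half-open intervals. Call a node \emph{mixed} if its values $H-y_n$ do not all lie in one interval. Since the labels are sorted, at most $h+1$ nodes of each depth are mixed.

The values of an opened node that is not mixed lie in some $[t_i,t_{i+1})$. Since the second test in \eqref{eq.prune} failed,
\[
H-y_w\ge\frac ab\,(H-y^-)>\frac{L_jr_w}{b}=L_{j-1}r_w.
\]
As $H\le U_{j-1}$, this gives $w\in\mathcal K_j$. Thus at most $K+h+1$ nodes are opened at each depth, and at most $K'=2(K+h+1)$ are visited. Depth $i$ has at most $2^i$ nodes, each of size at most $2N/2^i$. The calls made there take time
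\[
O(T\ell)\,\min(2^i,K')\,(2N/2^i)^\rho=O\big(T\ell\,(K')^{1-\rho}N^\rho\big).
\]
Summing over the $O(\ell)$ depths and over $j$ gives \eqref{eq.time}, which also covers the scan of $S_1$. \QEDB
\bigbreak

For the $\ell_p$ norms with $1\le p\le2$, take $\lambda=1$ in \eqref{eq.tradeoff}. Every $c>1$ then admits memory $\poly(d)N^{1+o(1)}$ and a query exponent smaller than one, which can be made to tend to zero as $c\to\infty$. With $\lambda=-1$, every $c>1$ admits an arbitrarily small query exponent with polynomial memory.

Theorem~\ref{th.oracle} will show that calls to an ANN routine cannot remove the term $N^{1/J}$. In Euclidean space we remove it by tabulating functions on random projections. We first work in a space $\mathbb R^k$ of low dimension, with distinct points $Z=\{z_1,\dots,z_N\}$ and $\mu(z)=\min_n\|z-z_n\|$. A grid fine enough for ordinary interpolation to preserve the Lipschitz constant would have $k^{\Theta(k)}$ nodes, which is superpolynomial when $k$ is of order $\log N$. We use many coarse grids instead, whose errors in the derivative cancel.

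\begin{proposition}
\label{prop.scale}
Let $F:\mathbb R^k\to\mathbb R^m$ be $1$-Lipschitz, $t>0$ and $\eta,\delta\in(0,1/2)$. There is a random function $G_t$ on $\{\mu<8t\}$ which, with probability at least $1-\delta$, is $C^1$ and satisfies
\begin{equation}
\label{eq.scale}
\|G_t-F\|\le\eta t,\qquad\|\nabla G_t\|\le1+\eta
\end{equation}
on all of this set. With $M=\poly(k,m,\log N,1/\eta,\log(1/\delta))$ lookups in a table of $N(C/\eta)^kM$ values of $F$, one either computes $G_t(z)$ or certifies that $\mu(z)>5t$.
\end{proposition}

\PROOF
Rescale domain and range so that $\eta t=\sqrt k$. Let $\chi:\mathbb R\to[0,1]$ be a $C^1$ piecewise cubic that vanishes outside $(-\frac12,\frac12)$, equals one on $[-\frac12+\frac1{4k},\frac12-\frac1{4k}]$, and has $|\chi'|\le Ck$ and $|\chi''|\le Ck^2$. Let $w(\xi)$ be the product of $\chi$ over the coordinates of $\xi\in\mathbb R^k$. Then $\omega:=\int w\ge(1-\frac1{2k})^k\ge\frac12$.

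Take $M$ independent uniformly shifted copies of $\mathbb Z^k$. Let $q_i=q_i(z)$ be the node of the $i$-th grid nearest to $z$, and define
\begin{equation}
G_t(z)=\frac{\sum_iw(z-q_i)F(q_i)}{\sum_iw(z-q_i)}.
\end{equation}
Both sums are $C^1$, since $w$ and $\nabla w$ vanish on the boundary of the unit cell. Wherever the denominator is positive, $\|G_t-F\|\le\sqrt k/2$ and
\begin{equation}
\label{eq.jac}
\nabla G_t=\frac{\Gamma+(F-G_t)\nabla W^{\top}}{W},
\end{equation}
where
\[
W=\frac1M\sum_iw(z-q_i),\qquad\Gamma=\frac1M\sum_i\big(F(q_i)-F(z)\big)\nabla w(z-q_i)^{\top}.
\]
For fixed $z$, the vectors $z-q_i$ are independent and uniform on the unit cell. Hence $\mathbb EW=\omega$, $\mathbb E\nabla W=0$ and $\mathbb E\Gamma=\nabla(F*w)(z)$. The last matrix has norm at most $\omega$, because $F*w$ is $\omega$-Lipschitz.

Every summand of $W$, $\nabla W$ and $\Gamma$ is bounded by $\poly(k)$ and is $\poly(k)$-Lipschitz in $z$. Put $\zeta=\eta/(10km)$. The set $\{\mu<8t\}$ has a net of mesh $\zeta/\poly(k)$ with $N\poly(k,m,1/\eta)^k$ points. By Hoeffding's inequality on this net, for $M$ as stated and with probability at least $1-\delta$, all entries of $W$, $\nabla W$ and $\Gamma$ are within $\zeta$ of their means on the whole set. Then $W>0$, and \eqref{eq.jac} gives
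\[
\|\nabla G_t\|\le\frac{\omega+2km\zeta}{\omega-\zeta}\le1+\eta.
\]

We store, in sorted order, the nodes $q$ with $\mu(q)\le6t$. Their cells lie in $N$ balls of radius $7t=7\sqrt k/\eta$, each of volume at most $(C/\eta)^k$, which bounds the size of the table. If all $M$ lookups succeed, then $\mu(z)<8t$. If one fails, then $\mu(z)>5t$. \QEDB
\bigbreak

Both bounds in \eqref{eq.scale} were obtained with room to spare, so the stored values need only be accurate to $t/\poly(k,m,1/\eta)$. We next join the scales. Let $\Delta$ and $\Lambda$ be the smallest and largest distances between points of $Z$.

\begin{proposition}
\label{prop.glue}
Let $0<\varepsilon\le1/20$ and let $F:\mathbb R^k\to\mathbb R^m$ be $1$-Lipschitz. Suppose that, for some vector $e$ with $\|e\|\le1$,
\begin{align}
&F(z)=F(z_n)+\|z-z_n\|\,e&&\text{whenever }\|z-z_n\|\le\varepsilon\Delta,\label{eq.near}\\
&\big\|F(z)-F(z_1)-\|z-z_1\|\,e\big\|\le2\Lambda&&\text{for all }z.\label{eq.far}
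\end{align}
With probability at least $1-\delta$, one can construct a $(1+\varepsilon)$-Lipschitz function $G$ with $\|G-F\|\le\varepsilon\mu$ on $\mathbb R^k$, which is $C^1$ if $e=0$. It is evaluated in time $Q=\poly(k,m,\log N,\log(\Lambda/\Delta),1/\varepsilon,\log(1/\delta))$ with memory $N(C/\varepsilon)^kQ$.
\end{proposition}

\PROOF
Let $\eta$ be a small absolute multiple of $\varepsilon$. For every $t\in2^{\mathbb Z}$ we choose approximations $G_t$ of $F$ and $\mu_t$ of $\mu$ that satisfy \eqref{eq.scale} on $\{0<\mu<8t\}$.
\begin{itemize}
\item If $t\le\eta\Delta/8$, take $F$ and $\mu$ themselves. By \eqref{eq.near} they are explicit once the nearest $z_n$ is known.
\item If $t\ge2\Lambda/\eta$, take $F(z_1)+\|z-z_1\|e$ and $\|z-z_1\|$, as \eqref{eq.far} allows.
\item For the remaining $O(\log(\Lambda/(\eta\Delta)))$ scales, apply Proposition~\ref{prop.scale} to $F$ and to $\mu$, sharing the failure probability $\delta$ among these applications.
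\end{itemize}
Fix a $C^1$ piecewise cubic $\theta:\mathbb R\to[0,1]$ that equals one on $[\frac12,3]$ and vanishes outside $[\frac14,4]$. Let $\theta_t=\theta(\mu_t/t)$, extended by zero to $\{\mu\ge8t\}$. Outside $Z$, define
\[
G=\frac1\Theta\sum_t\theta_tG_t,\qquad\Theta=\sum_t\theta_t.
\]
The scale with $\mu/t\in[1,2)$ has $\theta_t=1$, so $\Theta\ge1$. On the support of $\theta_t$ we have $\mu/5\le t\le5\mu$, so at most five scales are active at any point. For each of them, $\|G_t-F\|\le5\eta\mu$ and $\|\nabla\theta_t\|\le C/\mu$. It follows that $\|G-F\|\le5\eta\mu$ and
\[
\|\nabla G\|\le\frac1\Theta\sum_t\theta_t\|\nabla G_t\|+\frac1\Theta\sum_t\|G_t-G\|\,\|\nabla\theta_t\|\le1+C\eta\le1+\varepsilon.
\]
Setting $G=F$ on the finite set $Z$ gives a continuous function, which is therefore $(1+\varepsilon)$-Lipschitz on $\mathbb R^k$. If $e=0$, it is constant near each $z_n$ and thus $C^1$ everywhere.

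A query consults all tabulated scales and adds the active explicit ones. With each node of the smallest tabulated scale we also store its nearest point of $Z$. If a still smaller scale is active, or if $z\in Z$, the lookups at that scale succeed. Both $z$ and the node are then within $3\eta\Delta<\Delta/2$ of the same $z_n$, which is thereby identified. \QEDB
\bigbreak

A single projection of $\mathbb R^d$ to low dimension distorts some directions badly. A family of projections can serve all queries at once.

\begin{proposition}
\label{prop.proj}
Fix $\varepsilon,\tau\in(0,1)$ and let $\psi(\tau)=\log(1/\tau)-(1-\tau^2)/2$. There are $R=O(d\log(Nd))$ and $k\le3\log(Nd)/\psi(\tau)+O(1)$, with hidden constants depending on $\varepsilon$ and $\tau$, such that independent $k\times d$ matrices $A_1,\dots,A_R$ with independent $\mathcal N(0,1/k)$ entries satisfy the following with probability at least $3/4$.
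\begin{itemize}
\item[(i)] $\|A_i(x_n-x_{n'})\|\ge\tau\|x_n-x_{n'}\|$ for all $i,n,n'$.
\item[(ii)] $\frac1R\sum_i\|A_iv\|^2\le(1+\varepsilon)^2\|v\|^2$ for all $v\in\mathbb R^d$.
\item[(iii)] For every $x\in\mathbb R^d$, all but a fraction $(\varepsilon\tau)^2$ of the indices $i$ satisfy $\|A_i(x-x_n)\|\ge\tau\|x-x_n\|$ for all $n$.
\end{itemize}
\end{proposition}

\PROOF
The chi-square Chernoff bound gives $\Pr(\|A_iv\|<\tau\|v\|)\le e^{-k\psi(\tau)}$. Take the least $k$ for which this is at most $(\varepsilon\tau)^2/(20RN^2)$. Then (i) fails with probability at most $1/20$. The matrix obtained by stacking the $A_i$ has norm at most $\sqrt R+(\sqrt d+3)/\sqrt k$ except with probability $e^{-9/2}$. This gives (ii) when $R\ge16d/\varepsilon^2$.

Let $E_x$ be the set of matrices that violate the condition in (iii) at $x$. Its probability is at most $(\varepsilon\tau)^2/2$. Which of $2R$ given matrices belong to $E_x$ is decided by the signs of $2RN$ quadratic polynomials in $x$. By Warren's bound \cite{warren}, there are at most $(CRN)^d$ possibilities. The Vapnik--Chervonenkis inequality \cite{vc} then shows that, with probability at least $9/10$, the empirical frequency of every $E_x$ is within $C\sqrt{d\log(RN)/R}$ of its probability. This is at most $(\varepsilon\tau)^2/2$ for a suitable $R$ of the stated order. \QEDB
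\bigbreak

For vector-valued labels, the tables will be filled with an explicit Kirszbraun extension. Formulas of this kind are known \cite{azagra}, and we include a short proof of the finite case.

\begin{proposition}
\label{prop.kirszbraun}
Let $y_n\in\mathbb R^m$ satisfy $\|y_n-y_{n'}\|\le\|z_n-z_{n'}\|$. For a probability vector $\pi$, write $\bar z=\sum_n\pi_nz_n$ and $\bar y=\sum_n\pi_ny_n$. Let $E(z)$ be the value of $\bar y$ at a minimizer of
\[
\phi_z(\pi)=2\|z-\bar z\|^2+\frac12\sum_{n,n'}\pi_n\pi_{n'}\big(\|z_n-z_{n'}\|^2-\|y_n-y_{n'}\|^2\big).
\]
This is a convex quadratic program, $E$ is well defined and $1$-Lipschitz, and $E(z_n)=y_n$.
\end{proposition}

\PROOF
Expanding gives $\phi_z(\pi)=\|\bar z\|^2+\|\bar y\|^2-4\langle z,\bar z\rangle+\sum_n\pi_n(\|z_n\|^2-\|y_n\|^2)+2\|z\|^2$, which is convex. If $\pi$ and $\pi'$ are minimizers for $z$ and $z'$, then $\phi_z(\pi')\ge\phi_z(\pi)+\|\bar z-\bar z'\|^2+\|\bar y-\bar y'\|^2$. Adding the symmetric inequality yields
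\[
\|\bar y-\bar y'\|^2\le2\langle z-z',\bar z-\bar z'\rangle-\|\bar z-\bar z'\|^2\le\|z-z'\|^2.
\]
Finally, $\phi_{z_n}$ is nonnegative and vanishes at the $n$-th vertex of the simplex. \QEDB
\bigbreak

Let $\Phi$ be the ratio of the largest to the smallest distance between the $x_n$. For fixed-point coordinates, $\log\Phi$ is of the order of the word length plus $\log d$ at most.

\begin{theorem}
\label{th.euclid}
Let $X=\mathbb R^d$ and let the labels lie in $\mathbb R^m$, both with the Euclidean norm. Let $L$ be consistent and fix $c>1$. With probability at least $1/2$, a polynomial-time construction yields a structure with
\[
\text{query time }\ Q=\poly(d,m,\log N,\log\Phi)\qquad\text{and memory }\ N(Nd)^{\kappa(c)}Q
\]
that evaluates, at every $x\in\mathbb R^d$,
\begin{itemize}
\item[(a)] a $C^1$ and $cL$-Lipschitz map $g:\mathbb R^d\to\mathbb R^m$ with $g(x_n)=y_n$ for all $n$;
\item[(b)] a $c$-NSM pair, if $m=1$.
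\end{itemize}
Only the coefficients of $Q$ depend on $c$. Moreover, $\kappa(c)=O\big((c-1)^{-2}\log\frac1{c-1}\big)$ as $c\to1$, and $\kappa(c)=O(1/\log c)$ as $c\to\infty$.
\end{theorem}

\PROOF
Normalize $L=1$ and put
\[
\varepsilon=\frac{\min(c-1,1)}{20},\qquad\tau=\frac{1+9\varepsilon}{c}<1,\qquad s=\frac{1+6\varepsilon}{\tau},
\]
so that $s(1+\varepsilon)^2\le c$. Draw the matrices of Proposition~\ref{prop.proj}. For each $i$ consider the points $z_n=A_ix_n$, with their own $\mu$, $\Delta$ and $\Lambda$. By (i), the labels are $1/\tau$-Lipschitz on these points. By (i) and (ii), $\Lambda/\Delta\le2\sqrt R\,\Phi/\tau$.

In each case below we choose an $s$-Lipschitz interpolant $F_i$ of the projected data such that $F_i/s$ satisfies \eqref{eq.near} and \eqref{eq.far}. Proposition~\ref{prop.glue} with $\delta=1/(12R)$ gives an $s(1+\varepsilon)$-Lipschitz function $G_i$ with $\|G_i-F_i\|\le\varepsilon s\mu$. There are at most $3R$ such applications, so the total failure probability is at most $1/2$. We output
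\begin{equation}
\label{eq.average}
g(x)=\frac1R\sum_{i=1}^RG_i(A_ix).
\end{equation}
This function interpolates the data. By (ii) and the Cauchy--Schwarz inequality, its Lipschitz constant is at most $s(1+\varepsilon)^2\le c$.

\textit{Case (a)}: Let $E_i$ be the $1/\tau$-Lipschitz interpolant obtained by rescaling Proposition~\ref{prop.kirszbraun}. Let $\Psi$ be the identity outside the balls of radius $\Delta/2$ about the $z_n$. Inside each ball, let it move points radially from radius $r$ to radius $\max(r-\varepsilon\Delta,0)/(1-2\varepsilon)$. Then $\Psi$ is $(1-2\varepsilon)^{-1}$-Lipschitz, and $F_i=E_i\circ\Psi$ is $s$-Lipschitz. Condition \eqref{eq.near} holds with $e=0$, and \eqref{eq.far} holds because $F_i$ takes values in the convex hull of the labels. This proves (a).

\textit{Case (b)}: Take $F_i(z)=\min_n(y_n+s\|z-z_n\|)$ and $e=1$. Condition \eqref{eq.far} follows from the triangle inequality. If $\|z-z_n\|\le\varepsilon\Delta$, every other term of the minimum exceeds the $n$-th by at least $(s-1/\tau)\Delta-2s\varepsilon\Delta\ge0$, which gives \eqref{eq.near}. Since $\mu(z)\le\|z-z_n\|$ for every $n$,
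\begin{equation}
\label{eq.cones}
\min_n\big(y_n+s(1-\varepsilon)\|z-z_n\|\big)\le G_i(z)\le\min_n\big(y_n+s(1+\varepsilon)\|z-z_n\|\big).
\end{equation}
Averaging the upper bound and using (ii) gives $g\le\overline f_c$.

It remains to prove $g\ge\overline f_1$. Fix $x$, and let $x_p$ be a nearest sample, at distance $r$. We have $s\tau(1-\varepsilon)\ge1+4\varepsilon$. For an index $i$ that satisfies the condition in (iii), \eqref{eq.cones} therefore gives $G_i(A_ix)\ge\overline f_1(x)+4\varepsilon r$. For any other index,
\[
G_i(A_ix)\ge y_p-s(1+\varepsilon)\|A_i(x-x_p)\|\ge\overline f_1(x)-r-s(1+\varepsilon)\|A_i(x-x_p)\|.
\]
These indices form a fraction at most $(\varepsilon\tau)^2$. By (ii) and the Cauchy--Schwarz inequality,
\[
g(x)-\overline f_1(x)\ge\big[4\varepsilon(1-\varepsilon^2)-\varepsilon^2-s(1+\varepsilon)^2\varepsilon\tau\big]\,r\ge0,
\]
where we used $s\tau(1+\varepsilon)^2\le1+9\varepsilon$. We may thus take $\overline g=g$, and negating the labels gives $\underline g$.

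\textit{Cost}: The factor $(C/\varepsilon)^k$ in the memory is $O((Nd)^{\kappa(c)})$ with $\kappa(c)=3\log(C/\varepsilon)/\psi(\tau)$. The two asymptotic bounds follow from $\psi(\tau)\ge(1-\tau)^2$ and $\psi(\tau)\ge\log(1/\tau)-\frac12$. Each table entry requires a scan of the data or the approximate solution of a convex quadratic program, both of which take polynomial time. \QEDB

\subsection{Additional analysis}

We now examine how far these results can be improved. The limit found in \cite{mj} implies that the ordinary NSM regressor, which is the midpoint of the only $1$-NSM pair, is hard to evaluate. We use the following consequence of \cite{rubinstein}. Under the randomized Strong Exponential Time Hypothesis (SETH), for every $\gamma>0$, exact nearest neighbor search in $\{0,1\}^d$ admits no structure with polynomial preprocessing time and query time $\poly(d)N^{1-\gamma}$.

\begin{proposition}
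\label{prop.hard}
Under the same hypothesis, no such structure evaluates $f_{\rm NSM}$ for the $\ell_1$ or the $\ell_2$ norm.
\end{proposition}

\PROOF
Append the coordinate $n/(2N)$ to the $n$-th binary vector and give it the label $n$. Append $0$ to the query. The $p$-th power of $r_n$ is the Hamming distance plus $(n/(2N))^p$. The $r_n$ therefore differ from each other by at least $1/\poly(N,d)$, and the smallest belongs to a Hamming nearest neighbor. For a large enough $L=\poly(N,d)$, which is consistent, this sample attains both the ceiling and the floor. Then $f_{\rm NSM}$ equals its index. \QEDB
\bigbreak

For $c>1$, the reduction of Theorem~\ref{th.reduction} can be reversed. Call a problem on a family of $d$-dimensional normed spaces \emph{sublinear} if it can be solved, with probability at least $2/3$ for each query, with polynomial preprocessing time and query time $\poly(d)N^\rho$ for some $\rho<1$. We suppose that distances cost $\poly(d)$.

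\begin{theorem}
\label{th.equivalence}
For any such family, the infimum of the factors $c$ for which evaluating a $c$-NSM pair is sublinear equals the infimum of the factors $a$ for which $a$-ANN search is sublinear.
\end{theorem}

\PROOF
If $a$-ANN search is sublinear, Theorem~\ref{th.reduction} with $J=2$ applies to every $c>a$. Conversely, suppose that $c$-NSM pairs can be evaluated with exponent $\rho<1$. Split the points into $O(\sqrt N)$ groups of size $O(\sqrt N)$, and use zero labels and $L=1$. By \eqref{eq.sandwich}, the value $\overline g(x)$ of a group lies between the distance from $x$ to that group and $c$ times this distance. Medians of $O(\log N)$ independent copies are valid for all groups simultaneously with probability at least $2/3$. The group with the smallest value then contains a $c$-ANN, which a scan finds. The total time is $\poly(d)N^{(1+\rho)/2}\log N$. \QEDB
\bigbreak

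Finally, consider \emph{oracle schemes}. Such a scheme draws a random $c$-NSM pair and may compute without limit, but learns about the query only through calls. A call names a subset of the samples and receives an $a$-ANN in it, together with its distance to the query. The scheme has \emph{cost} $K$ if for each $x$, with probability at least $1-\frac1{2J+2}$, it returns $\overline g(x)$ within $K$ calls whichever valid answers it receives. The proof of Theorem~\ref{th.reduction} gives a scheme of cost $O(N^{1/J}\log^2N)$ when $c>a^{J-1}$. This is optimal up to logarithms throughout the range $a^{J-1}<c<a^J$.

\begin{theorem}
\label{th.oracle}
Let $a>1$, $c<a^J$ and $N=B^J$ for an integer $B\ge2$. There are a metric space and a dataset of size $N$ on which every oracle scheme has cost at least $N^{1/J}/(2J)$.
\end{theorem}

\PROOF
Take a complete $B$-ary tree of depth $J$. Attach a sample to each leaf and a query point $\xi_v$ to each node $v$. Two distinct points are at distance $a^{-j}$ if the lowest common ancestor of their nodes has depth $j$. This is an ultrametric. Use zero labels and $L=1$.

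Suppose that a scheme has cost $K<B/(2J)$. Choose a uniformly random path $v_0,\dots,v_J$ from the root to a leaf, independently of the coins of the scheme. With probability at least $1/2$, the guarantee of the scheme holds at all the points $\xi_{v_j}$. For $j<J$, run it on $\xi_{v_j}$ for at most $K$ calls, answering with exact nearest neighbors under a fixed rule for ties. Given $v_j$, this run is independent of $v_{j+1}$, so it receives a sample below $v_{j+1}$ with probability at most $K/B$. As $JK/B<1/2$, there is an outcome in which all the guarantees hold and no run receives such a sample.

Moving from $\xi_{v_j}$ to $\xi_{v_{j+1}}$ divides the distances to the samples below $v_{j+1}$ by $a$ and leaves the others unchanged. In the outcome just chosen, the answers given for $\xi_{v_j}$ are thus also valid for $\xi_{v_{j+1}}$, and $\overline g(\xi_{v_j})=\overline g(\xi_{v_{j+1}})$. But \eqref{eq.sandwich} requires $\overline g(\xi_{v_0})\ge1$ and $\overline g(\xi_{v_J})\le ca^{-J}<1$, a contradiction. \QEDB

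\section{Discussion}

Several of our tools are borrowed. Nested random samples, and the bound on the number of elements that beat a sample, come from Clarkson's closest-point structures \cite{clarkson} and the distance oracles of Thorup and Zwick \cite{tz}. Random shifts that suppress near ties are used in \cite{mpx}, and grouping labels before calling an ANN routine appears in \cite{gkk}. The new step in Theorem~\ref{th.reduction} is to write the sampling levels into the Lipschitz estimates, which keeps the bounds valid and makes the output independent of the search errors. Theorem~\ref{th.euclid} starts from the scheme of projecting \cite{jl} and then tabulating that is used for ANN search in \cite{him}. It joins scales as Whitney did \cite{whitney}, and it averages over random partitions as Lee and Naor do \cite{ln}. Those extension methods lose a factor that grows with the dimension. We avoid the loss by tabulating a function that is already Lipschitz and showing that the derivative concentrates.

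The model \eqref{eq.model} is Lipschitz and its bounds are valid for every outcome of the sampling. Randomness affects only its evaluation. In closed loop, later queries depend on earlier answers. If $x$ and $L$ are described by $\beta$ bits, replacing $\delta$ by $2^{-\beta}\delta$ makes Theorem~\ref{th.reduction} hold for all queries at once, at a cost polynomial in $\beta$. The estimate $L$ can be changed on-line without rebuilding anything. As $L\to\infty$, the midpoint of \eqref{eq.model} tends to the label of the sample that minimizes $b^{j(n)}r_n$, whenever this sample is unique. It is a $c$-ANN, which parallels the limit in \cite{mj}.

Bounded noise is covered when $L$ is fixed. With a noise bound $\sigma$, the ceiling is $\min_n(y_n+\sigma+Lr_n)$. It equals the noiseless ceiling built from its own values at the $x_n$, and $L$ is consistent with those values. The same holds for the floor.

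The results have limits. The polynomials in Theorem~\ref{th.euclid} are large and its memory exponent grows quickly as $c\to1$, so Theorem~\ref{th.reduction} is the natural candidate for implementation. We do not claim that the Euclidean exponents are optimal. Proposition~\ref{prop.hard} concerns the NSM formula, and leaves open whether some other interpolant with constant exactly $L$ can be evaluated quickly.

\section{Numerical example}

The example in \cite{mj} uses the estimates $2$, $4$ and $16$ for a function whose best Euclidean constant is $\sqrt2$. The table shows what the same looseness factors buy in any dimension. Its entries are the exponents of $N$ given by \eqref{eq.tradeoff} and Theorem~\ref{th.reduction}, rounded up. They are not measured running times. We used $J=3$ for the last two entries of the last row and $J=2$ elsewhere.

\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$\lambda=1$} & \multicolumn{2}{c}{$\lambda=0$}\\
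$c$ & memory & query & memory & query\\\hline
$\sqrt2$ & $1+o(1)$ & $0.95$ & $1.51$ & $0.76$\\
$2\sqrt2$ & $1+o(1)$ & $0.70$ & $1.13$ & $0.57$\\
$8\sqrt2$ & $1+o(1)$ & $0.52$ & $1.09$ & $0.40$
\end{tabular}
\end{center}

\section{Conclusion}

Looseness in the Lipschitz estimate plays the same computational role for NSM as the approximation factor does for nearest neighbor search. Without it, and under SETH, evaluation in high dimension is essentially no faster than a scan of the data. With it, a model with guaranteed bounds and a controlled Lipschitz constant can be evaluated in sublinear time wherever approximate neighbors can be found that fast. In Euclidean space, any fixed looseness allows polylogarithmic query time, for scalar and vector-valued data alike.

\end{document}
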